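# Sobolev regularity and exact gradients of two-level value functions with nonunique lower-level solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop a sensitivity analysis of the two-level value function of a bilevel program that does not need Lipschitzian stability of the lower-level solutions. The lower-level problem may be nonconvex and may have moving constraints and continua of solutions. Its feasible sets are assumed nonempty and locally bounded, with the Mangasarian–Fromovitz condition holding at its solutions. Suppose that the data are of class $C^k$, that the lower-level cost grows uniformly with order $q>1$ away from the solution sets, and that these sets have dimension at most an integer $d$. If $k>q(d+1)$, we prove that the two-level value function belongs to $W^{1,p}_{\rm loc}$ for $1\le p<\frac{q}{q-1}\big(1-\frac{d+1}{k}\big)$. If $k$ also exceeds the number of lower-level variables plus one, its gradient is almost everywhere the limit of an explicit Lagrange multiplier expression. When the growth holds only pointwise, the function may be discontinuous, but approximate differentiability and the gradient formula persist almost everywhere. For integer $q$ the smoothness threshold is sharp up to one derivative: with $k=q(d+1)-1$ the variation can be infinite. For integer $q$ and $C^\infty$ data the range $p<q/(q-1)$ is optimal.

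**Keywords.** Bilevel programming, Two-level value function, Sensitivity analysis, Hölderian growth, Sobolev regularity, Semialgebraic approximation

**AMS subject classifications.** 90C31, 90C26, 49J52, 46E35, 14P10

## 1. Introduction

We study the optimistic bilevel program in its original form

$$(\mathrm P_o)\qquad \min\{\varphi_o(x)\mid x\in X\}\quad\text{with}\quad \varphi_o(x):=\min_y\{F(x,y)\mid y\in S(x)\}.$$

Here $X\subset\mathbb R^n$ is closed, and $S(x)$ is the set of global solutions of the lower-level problem

$$\varphi(x):=\min_y\{f(x,y)\mid y\in K(x)\},\qquad K(x):=\{y\in\mathbb R^m\mid g(x,y)\le0\},\tag{1.1}$$

where $g=(g_1,\dots,g_l)$. The pessimistic value function is the negative of the optimistic one for $-F$, so our regularity results apply to it as well.

Dempe, Mordukhovich and Zemkoho [6] called $\varphi_o$ the *two-level value function* and began its systematic study. They estimated its subdifferential from above in terms of the initial data. They also obtained its Lipschitz continuity from qualification conditions that make $S$ Lipschitz-like.

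This property of $S$ is fragile. It can fail for a strongly convex quadratic follower under Slater's condition [16]. Moreover, the usual regularity conditions cannot in general be enforced at all $x$ by perturbing the data [12]. On the other hand, smoothness alone gives nothing: Bolte, Le, Pauwels and Vaiter [2] showed that $C^\infty$ bilevel programs can represent general lower semicontinuous objectives.

Later work has clarified the regular cases.

- Kwon, Kwon, Wright and Nowak [13] proved that gradients of penalized value functions converge to $\nabla\varphi_o$. They assume a fixed convex feasible set, Lipschitz solution sets, linear independence of the active constraints, and strict complementarity.
- Error bounds of Polyak–Łojasiewicz type are exploited in [4, 14], and uniformly convex followers with additional structure are treated in [19].
- Yang, Jiang and Yue [20] consider definable data and a fixed feasible set. Under a uniform residual bound they construct a conservative field for $\varphi_o$. They also analyze randomized penalty methods when $\varphi_o$ is locally Lipschitz.

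We ask what remains when $\varphi_o$ is not Lipschitz and the follower has many solutions. *Does $\varphi_o$ still have a gradient that determines it, and can this gradient be computed from the initial data?* Throughout the paper, $U\subset\mathbb R^n$ is open and the following assumption is in force.

**(A)** The functions $F,f,g$ are of class $C^k$ on $U\times\mathbb R^m$. The map $K$ is nonempty-valued and locally bounded on $U$. The Mangasarian–Fromovitz constraint qualification (MFCQ) for (1.1) holds at every $y\in S(x)$, $x\in U$.

Let $q>1$ be real and $d\ge0$ an integer. We say that $x\in U$ is *of type $(q,d)$*, with constant $c>0$, if

$$f(x,y)-\varphi(x)\ge c\,\operatorname{dist}(y,S(x))^q\quad\text{for all }y\in K(x),\tag{1.2}$$

$$\mathcal H^{d+1}(S(x))=0,\tag{1.3}$$

where $\mathcal H^{d+1}$ is Hausdorff measure. Condition (1.3) always holds for $d=m$. With $q=1$ and $c$ independent of $x$, condition (1.2) would be the uniform weak sharp minimum of Ye and Zhu [21], which is used in [6]. For $q>1$ the standard consequence of uniform growth is Hölder continuity (cf. [3]), which by itself implies no differentiability.

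For $\lambda>0$, let $D_\lambda(x)$ be the set of all vectors

$$\nabla_xF(x,z)+\lambda\nabla_xf(x,z)+\nabla_xg(x,z)^\top\beta-\lambda\big(\nabla_xf(x,y)+\nabla_xg(x,y)^\top\gamma\big).\tag{1.4}$$

Here $y\in S(x)$ has Lagrange multiplier $\gamma$, and $z$ is a global minimizer of $F(x,\cdot)+\lambda f(x,\cdot)$ over $K(x)$ with Lagrange multiplier $\beta$. Expressions of this form make up the upper estimate in [6, Theorem 5.9]. They are also the search directions in [13, 20].

Our main result is Theorem 4.2. Under the condition

$$k>q(d+1),\tag{1.5}$$

it shows that $\varphi_o$ is approximately differentiable at almost every point of type $(q,d)$. If all points are of this type with a locally uniform constant, then $\varphi_o$ is a Sobolev function and is locally absolutely continuous along every $C^k$ curve. If also $k>m+1$, then at almost every point of type $(q,d)$

$$\nabla\varphi_o(x)=\lim_{j\to\infty}D_{2^j}(x),\tag{1.6}$$

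whichever solutions and multipliers are chosen in (1.4).

For $C^\infty$ data, only growth of some finite order is needed. In particular, (1.6) then holds almost everywhere under (A) alone if the lower-level data are real analytic in $y$. For semialgebraic data, differentiability almost everywhere is of course automatic, but we assume no such structure.

The factor $d+1$ in (1.5) is the price of nonuniqueness: *each dimension of the follower's solution set costs $q$ derivatives*. For integer $q$, Theorem 5.1 shows that $k=q(d+1)-1$ allows infinite variation. We do not decide the borderline case $k=q(d+1)$. Example 5.2 shows that the result cannot be obtained by integrating a Lipschitz modulus of $S$.

The closest results in analysis known to us concern roots of functions (Ghisi and Gobbino [11]) and roots of polynomials (Parusiński and Rainer [15]). There the solution sets are finite, the exponent $q/(q-1)$ also appears, and the results for finite $k$ are sharper than ours.

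Our proof borrows two ideas. One is Yomdin's approximation of smooth objects by semialgebraic ones [22]. The other is Dolzhenko's observation [7] that fast approximation by functions with few oscillations forces absolute continuity. At mesh size $h$ we approximate $\varphi_o$ within $h^{k/q}$ by a function with about $h^{-(d+1)}$ monotone pieces, which explains (1.5). The key step is to derive this count from the purely qualitative condition (1.3).

Section 2 collects preliminary facts. Section 3 bounds the size of the graph of $S$, and Section 4 proves the main theorem. Section 5 discusses its sharpness. Section 6 draws consequences for subgradients and for optimality in $(\mathrm P_o)$.

## 2. Background material

We write $\mathbb B$ for the closed unit ball, $\mathcal L^i$ for Lebesgue measure in $\mathbb R^i$, and $q':=q/(q-1)$. Cubes are closed and parallel to the axes. The letter $C$ denotes constants that may change from line to line.

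A function is *approximately differentiable* at $x$ if it is differentiable there relative to a set of density one at $x$. We write $\nabla$ also for approximate gradients. For Sobolev functions they agree almost everywhere with weak gradients.

### 2.1. Penalized value functions

For $t\ge0$ and $\lambda>0$ put

$$v_t(x):=\min_{y\in K(x)}\{f(x,y)+tF(x,y)\},\qquad \psi_\lambda:=\lambda(v_{1/\lambda}-v_0).\tag{2.1}$$

Thus $v_0=\varphi$, and $\psi_\lambda(x)$ is the minimum of $F(x,\cdot)+\lambda(f(x,\cdot)-\varphi(x))$ over $K(x)$. Let $g^+:=\max\{0,g_1,\dots,g_l\}$.

**LEMMA 2.1** (uniform exact penalization). *Every $\bar x\in U$ is the center of a cube $Q\subset U$ for which there are a cube $Y\subset\mathbb R^m$ and numbers $\rho,t_0>0$ such that the following holds with $\Psi:=f+\rho g^+$.*

(i) *For $x\in Q$ and $0\le t\le t_0$ we have $K(x)\subset Y$ and*
$$v_t(x)=\min_{y\in Y}\{\Psi(x,y)+tF(x,y)\},$$
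*and the MFCQ holds at every minimizer in (2.1). In particular, these functions $v_t$ have a common Lipschitz constant on $Q$.*

(ii) *Given $q$ and $c$, there are $c',C>0$ such that every $x\in Q$ satisfying (1.2) also satisfies*

$$\Psi(x,y)-\varphi(x)\ge c'\operatorname{dist}(y,S(x))^q\quad\text{for all }y\in Y,\tag{2.2}$$

$$0\le\varphi_o(x)-\psi_\lambda(x)\le C\lambda^{-1/(q-1)}\quad\text{for all }\lambda>0.\tag{2.3}$$

*Proof.* Choose $Y$ containing $K(x)$ for all $x$ near $\bar x$. Robinson's stability theorem [3, Theorem 2.87] and the compactness of $S(\bar x)$ give an open set $V\supset S(\bar x)$ and $\mu>0$ such that, for $x$ near $\bar x$,
$$\operatorname{dist}(y,K(x))\le\mu g^+(x,y)\quad\text{for all }y\in V,$$
and the MFCQ holds on $K(x)\cap V$. In particular, $\limsup_{x\to\bar x}\varphi(x)\le\varphi(\bar x)$.

Let $L$ be a common Lipschitz constant of $(f+tF)(x,\cdot)$ on $Y$ for these $x$ and $t\in[0,1]$. On the compact set $Y\setminus V$, the function $\max\{f(\bar x,\cdot)-\varphi(\bar x),\,g^+(\bar x,\cdot)\}$ is bounded below by some $3\delta>0$. Take $\rho_0\ge\mu L$ so large that $(f+\rho_0g^+)(\bar x,\cdot)\ge\varphi(\bar x)+3\delta$ there. For small $Q$ and $t_0$ we then have
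$$(f+tF+\rho_0g^+)(x,y)\ge v_t(x)+\delta\quad\text{for }y\in Y\setminus V.$$
If $y\in Y\cap V$ and $z$ is a nearest point of $K(x)$, then
$$(f+tF+\rho_0g^+)(x,y)\ge(f+tF)(x,z)\ge v_t(x).$$
These inequalities give (i) with $\rho:=\rho_0+1$.

With $t=0$, the first inequality gives (2.2) on $Y\setminus V$. On $Y\cap V$ the second gives
$$\Psi(x,y)-\varphi(x)\ge c\operatorname{dist}(z,S(x))^q+\|y-z\|/\mu,$$
which implies (2.2) because $Y$ is bounded.

Finally, let $y\in K(x)$ and $r:=\operatorname{dist}(y,S(x))$. Then
$$F(x,y)+\lambda(f(x,y)-\varphi(x))\ge\varphi_o(x)-Cr+\lambda cr^q.$$
Minimizing over $r\ge0$ gives the upper bound in (2.3). The lower bound follows by testing with points of $S(x)$. $\square$

By (i), $\varphi$ is continuous. Hence $S$ is upper semicontinuous and $\varphi_o$ is lower semicontinuous.

The points of type $(q,d)$ with a given constant form a Borel set. Indeed, $\operatorname{dist}(y,S(x))$ is lower semicontinuous in $(x,y)$, so the pairs violating (1.2) form a $\sigma$-compact set. Also, the Hausdorff content of $S(x)$ is upper semicontinuous in $x$, and it vanishes exactly when the Hausdorff measure does.

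**LEMMA 2.2** (gradients of penalized value functions). *If $k\ge m$ and $\lambda\ge1/t_0$, then $D_\lambda(x)=\{\nabla\psi_\lambda(x)\}$ for almost every $x\in Q$.*

*Proof.* We first show that for almost every $x$ and all $(y,u)\in\mathbb R^m\times\mathbb R^l$,

$$\big[\nabla_yg(x,y)^\top u=0,\ \ u_ig_i(x,y)=0\text{ for all }i\big]\ \Longrightarrow\ \nabla_xg(x,y)^\top u=0.\tag{2.4}$$

The set of $x$ at which a given component of the conclusion fails is $\sigma$-compact. By Fubini's theorem we may therefore assume $n=1$.

If (2.4) fails at $(x,y,u)$, then $(1,0)$ lies in the span of the full gradients of those $g_i$ that vanish at $(x,y)$. Select indices $I$ giving a basis of this span. The set where $g_I=0$ and $\nabla g_I$ has full rank is a $C^k$ manifold of dimension at most $m$, and $(x,y)$ is a critical point of the coordinate function $x$ on it. There are finitely many choices of $I$, so Sard's theorem proves the claim.

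Now let $x\in\operatorname{int}Q$ satisfy (2.4), and let $v_t$ be differentiable at $x$, where $t\in\{0,1/\lambda\}$. Take any minimizer $y$ in (2.1). Under the MFCQ, the estimate of Gauvin and Dubeau [10] gives
$$\langle\nabla v_t(x),e\rangle\le\max_u\,\langle\nabla_x(f+tF)(x,y)+\nabla_xg(x,y)^\top u,\ e\rangle\quad\text{for all }e,$$
where $u$ ranges over the multipliers at $y$. By (2.4), the vector on the right does not depend on $u$. Hence it equals $\nabla v_t(x)$. Rademacher's theorem and (2.1) complete the proof. $\square$

### 2.2. Semialgebraic sets

We call a set or function *tame* if it is semialgebraic and the number and degrees of its defining polynomials are bounded in terms of $m,l,k$ only. The coefficients are unrestricted.

A fixed number of first-order constructions, definable choices, and $C^1$ cell decompositions preserves tameness [8]. A tame function of one variable is monotone on each of a bounded number of intervals covering its domain. Points count as intervals.

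Let $\mathcal N(A,h)$ be the least number of cubes of side $h$ that cover $A$. Let $\mathcal P_i$ denote the linear maps into $\mathbb R^i$ of norm at most one. For bounded tame $A\subset\mathbb R^r$, the Vitushkin–Ivanov inequality [22, Chapters 3 and 5] gives

$$\mathcal N(A,h)\le C\Big(1+\sum_{i=1}^r h^{-i}\sup_{P\in\mathcal P_i}\mathcal L^i(PA)\Big).\tag{2.5}$$

The boundary of such a set has dimension less than $r$. If $\operatorname{diam}A\le H$ and $0<h\le H$, we therefore have:

**(S1)** If $\dim A\le i$, then $\mathcal N(A,h)\le C(H/h)^i$.

**(S2)** $\mathcal L^r\big((A+h\mathbb B)\setminus A\big)\le CH^{r-1}h$.

**(S3)** If $\dim A<r$, every ball of radius $R$ contains a ball of radius $R/C$ disjoint from $A$.

We also use the Davenport–Schinzel bound [17].

**(S4)** For every $\nu>0$, the minimum of $M$ tame functions on an interval coincides with one of them on each member of a partition into at most $C_\nu M^{1+\nu}$ intervals.

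No general position is needed in (S4). If ties are broken by the smallest index, then two indices can alternate only boundedly often, because the set where one function is at most the other has boundedly many components.

## 3. Covering estimates for lower-level solution maps

For a bounded set $A$, let $w_i(A)$ be the supremum of the radii of balls contained in some image $PA$ with $P\in\mathcal P_i$. We set $w_i(A)=0$ if there are no such balls. Clearly $w_{i+1}\le w_i$. The first lemma says that thin fibers sweep out at most one additional dimension.

**LEMMA 3.1** (families of thin sets). *Let $A\subset\mathbb R\times\mathbb R^m$ be tame and contained in a cube of side $H$, and let $0<h\le H$. If every fiber $A_x:=\{y\mid(x,y)\in A\}$ satisfies $w_{d+1}(A_x)\le h$, then*
$$\mathcal N(A,h)\le C(H/h)^{d+1}.$$

*Proof.* We first show that $w_{d+2}(A)\le Ch$. Suppose that $PA$ contains a ball of radius $R$, where $P\in\mathcal P_{d+2}$. Write $P(x,y)=xe+P'y$. Definable choice gives a tame function $\xi$ on this ball with
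$$z\in\xi(z)e+P'A_{\xi(z)}.$$

By cell decomposition and (S3), there is a ball of radius $R/C$, centered at some $z_0$, on which $\xi$ is $C^1$ and the signs of all $\partial_i\xi$ and $|\partial_i\xi|-|\partial_j\xi|$ are constant. After permuting and reflecting coordinates, we have $\partial_{d+2}\xi\ge|\partial_i\xi|$ there for all $i$. Hence
$$\xi\big(z_0+(a,-\|a\|_1)\big)\le\xi(z_0)\le\xi\big(z_0+(a,\|a\|_1)\big)$$
for all $a\in\mathbb R^{d+1}$ with $\|a\|\le R/C'$.

Let $\pi$ be the projection onto the first $d+1$ coordinates. By the intermediate value theorem, the image of $\{\xi=\xi(z_0)\}$ under $\pi$ contains a ball of radius $R/C'$. A translate of this ball lies in $\pi P'A_{\xi(z_0)}$. Thus $R\le C'h$, as claimed.

Now put $M_i:=h^{-i}\sup_{P\in\mathcal P_i}\mathcal L^i(PA)$. For $i\le d+1$ we have $M_i\le C(H/h)^{d+1}$. For $i\ge d+2$, each set $PA$ lies within distance $Ch$ of its boundary $B$, which is tame of dimension less than $i$. Applying (2.5) to $B$ gives
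$$h^{-i}\mathcal L^i(PA)\le C\mathcal N(B,h)\le C\Big(1+\sum_{s<i}M_s\Big).$$
Here we used that each linear image of $B$ lies in the closure of the corresponding image of $PA$, and that taking closures preserves the measure of semialgebraic sets.

By induction, $M_i\le C(H/h)^{d+1}$ for all $i\le m+1$. Now (2.5) gives the result. $\square$

The next lemma turns the vanishing of a Hausdorff measure into a uniform estimate.

**LEMMA 3.2** (models of null sets are thin). *Let $Z\subset\mathbb R^m$ be compact with $\mathcal H^i(Z)=0$, where $i\ge1$ is an integer. Fix $\alpha>1$, $C_0>0$, and a bound on the number and degrees of defining polynomials. Call a semialgebraic set obeying this bound an $H$-model if it lies both in a cube of side $H$ and in $Z+C_0H^\alpha\mathbb B$.*

*Suppose that for every cube $J$ of side $H\le1$, the set $Z\cap J$ is contained in an $H$-model. Then every $H$-model $A$ with $H\le1$ satisfies*
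$$w_i(A)\le CH^{1+(\alpha-1)/i},$$
*where $C$ does not depend on $Z$.*

*Proof.* Fix $P\in\mathcal P_i$. It suffices to prove $\mathcal L^i(PA)\le CH^{i+\alpha-1}$. Let $R\ge2$ be a constant to be chosen below. We may assume $C_0H^\alpha\le H/(3R)$, since the estimate is trivial when $H$ is bounded away from zero.

Definable choice gives a tame set $A'\subset A$ with $\dim A'\le i$ and $PA'=PA$. By (S1), $A'$ is covered by at most $C_1R^i$ cubes of side $H/(3R)$, where $C_1$ does not depend on $R$. The concentric cubes $J$ of side $H/R$ contain all points of $Z$ nearest to points of $A'$. Choose $(H/R)$-models $A_J\supset Z\cap J$. Then
$$PA\subset\bigcup_J\big(PA_J+C_0H^\alpha\mathbb B\big),$$
and (S2) gives
$$\mathcal L^i\Big(PA\setminus\bigcup_JPA_J\Big)\le C_RH^{i+\alpha-1}.$$

Repeat this step for each $A_J$, and continue. The constants do not change, because all models obey the same complexity bound. After $s$ steps, $PA$ is covered by images of $(HR^{-s})$-models, up to a set of measure at most
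$$C_R\sum_{r<s}(C_1R^i)^r(HR^{-r})^{i+\alpha-1}\le C_RH^{i+\alpha-1}\sum_{r\ge0}(C_1R^{1-\alpha})^r.$$
Choose $R$ so that $C_1R^{1-\alpha}\le1/2$.

The images of the last models lie in $PZ+C_0(HR^{-s})^\alpha\mathbb B$. Since $PZ$ is compact, the measure of this set tends to $\mathcal L^i(PZ)=0$. This proves the estimate. $\square$

For the rest of this section and in Proposition 4.1 we take $n=1$. We rescale the cubes of Lemma 2.1 to $Q=[0,1]$ and $Y=[0,1]^m$. Let $E\subset Q$ be the set of points of type $(q,d)$ with a fixed constant $c$, and put
$$\Gamma:=\{(x,y)\mid x\in E,\ y\in S(x)\}.$$
Constants depend only on the dimensions, the exponents involved, $c$, the constants of Lemma 2.1, and the $C^k$ norms of the data on $Q\times Y$.

**THEOREM 3.3** (size of the solution graph). *If $k>q$, then for every $\nu>0$ we have*
$$\mathcal N(\Gamma,h)\le Ch^{-(d+1+\nu)}\quad\text{for all }0<h\le1.$$

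*Proof.* Put $\alpha:=k/q>1$, and let $I\times J\subset Q\times Y$ be a cube of side $H$. In the definition of $\Psi$, replace $f$ and $g$ by their Taylor polynomials of degree $k-1$ at the center of this cube. We obtain a tame function $\widetilde\Psi$ with $|\widetilde\Psi-\Psi|\le C_2H^k$ on $I\times J$. Define the tame set
$$\Sigma:=\Big\{(x,y)\in I\times J\ \Big|\ \widetilde\Psi(x,y)\le\min_{z\in J}\widetilde\Psi(x,z)+2C_2H^k\Big\}.$$

Let $x\in E\cap I$ be such that $S(x)$ meets $J$. Then $\min_J\Psi(x,\cdot)=\varphi(x)$, so $\Psi(x,\cdot)\le\varphi(x)+4C_2H^k$ on $\Sigma_x$. By (2.2),

$$S(x)\cap J\subset\Sigma_x\subset S(x)+C_0H^\alpha\mathbb B.\tag{3.1}$$

A cube of side at most one can be shifted into the unit cube without losing any of its points that lie there. Thus (3.1) verifies the hypothesis of Lemma 3.2 for $Z=S(x)$ and $i=d+1$, uniformly in $x\in E$. It also shows that the fibers in (3.1) are $H$-models.

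Consequently, given $R\ge2$, all these fibers satisfy $w_{d+1}(\Sigma_x)\le H/R$ once $H\le H_0(R)$. This inequality is a first-order condition on $x$. The part of $\Sigma$ lying over the points $x$ that satisfy it is therefore tame, and it contains $\Gamma\cap(I\times J)$.

By Lemma 3.1, this part is covered by $C_3R^{d+1}$ cubes of side $H/R$, where $C_3$ does not depend on $R$. Hence
$$\mathcal N(\Gamma,H/R)\le C_3R^{d+1}\mathcal N(\Gamma,H)\quad\text{for }H\le H_0(R).$$
Choose $R$ with $R^\nu\ge C_3$ and iterate. $\square$

## 4. Sensitivity analysis without Lipschitzian stability

Define

$$p^*:=\frac{q}{q-1}\Big(1-\frac{d+1}{k}\Big).\tag{4.1}$$

Condition (1.5) is equivalent to $p^*>1$.

### 4.1. One upper-level variable

For a function $u$ on $E\subset[0,1]$ and $p\ge1$, let
$$[u]_p:=\sup\Big(\sum_i\frac{|u(x_{i+1})-u(x_i)|^p}{(x_{i+1}-x_i)^{p-1}}\Big)^{1/p},$$
where the supremum is over finite increasing sequences in $E$. This seminorm is lower semicontinuous under pointwise convergence, and $[u]_1$ is the variation of $u$ on $E$. If $u$ has Lipschitz constant $L$, then

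$$[u]_p^p\le L^{p-1}[u]_1.\tag{4.2}$$

**PROPOSITION 4.1** (variation estimates). *Let $k>q(d+1)$, $1\le p<p^*$, and $0<\sigma<p^*/p-1$. Then $[\varphi_o]_p\le C$. If also $k>m+1$, then*
$$[\varphi_o-\psi_\lambda]_p\le C\lambda^{-\sigma}\quad\text{for all }\lambda\ge1/t_0.$$

*Proof.* Choose $\nu>0$ so small that $\kappa:=(d+1+\nu)(1+\nu)$ satisfies
$$q'(1-\kappa/k)\ge p(1+\sigma).$$
If $k>m+1$, require also $(m+1)(1+\nu)<k$. For $j\ge0$ put $h_j:=2^{-j}$ and $t_j:=t_0h_j^{k/q'}$.

*Step 1: approximation.* Divide $Q\times Y$ into the dyadic cubes of side $h_j$, which we call generation $j$. On each of them, interpolate $F,f,g$ by polynomials of degree $k-1$ in each variable. Use the product grid with $k$ equally spaced nodes per edge, endpoints included.

The resulting functions $F^j,f^j,g^j$ are continuous across faces. Since the interpolation reproduces Taylor polynomials of degree $k-1$, they approximate the data within $Ch_j^k$ and have uniformly bounded Lipschitz constants. Set
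$$v_t^j(x):=\min_{y\in Y}\{f^j+\rho(g^j)^++tF^j\}(x,y),\qquad 0\le t\le t_0.$$
These functions have a common Lipschitz constant, and $|v_t^j-v_t|\le Ch_j^k$ by Lemma 2.1.

*Step 2: counting monotone pieces.* Let $x\in E$, $0\le t\le t_j$, and $i\ge j$. Let $y$ attain $v_t^i(x)$, and put $r:=\operatorname{dist}(y,S(x))$. Comparing $y$ with a nearest point of $S(x)$ and using (2.2), we get
$$c'r^q\le Ct_jr+Ch_j^k,\qquad\text{hence}\qquad r\le Ch_j^{k/q}\le Ch_j.$$

By Theorem 3.3, at most $Ch_j^{-(d+1+\nu)}$ cubes of generation $j$ come within this distance of $\Gamma$. Each contains $2^{(i-j)(m+1)}$ cubes $I\times J$ of generation $i$. For each of the latter, minimizing over $J$ instead of $Y$ defines a tame function on $I$. On $E$, the function $v_t^i$ is the lower envelope of these tame functions.

Apply (S4) on each $I$ and add the counts. We find that $E$ is covered by at most
$$M_{ij}:=Ch_j^{-\kappa}\,2^{(i-j)(m+1)(1+\nu)}$$
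disjoint intervals, on each of which $v_t^i|_E$ agrees with a tame function.

Now let $u$ be a linear combination of at most four functions of the form $v_t^i$ or $v_t^{i+1}$, with possibly different $t\in[0,t_j]$. After passing to a common refinement, $u|_E$ is monotone on each of at most $CM_{ij}$ intervals. Therefore

$$[u]_1\le CM_{ij}\sup_E|u|,\tag{4.3}$$

with $C$ independent of the coefficients of the combination.

*Step 3: summation over scales.* By (4.2) and the choice of $\nu$, we have

$$\operatorname{Lip}u\le C/t_j\ \text{ and }\ [u]_1\le Ch_j^{k-\kappa}/t_j\quad\Longrightarrow\quad[u]_p\le Ct_j^\sigma.\tag{4.4}$$

Indeed, $t_j^{-p}h_j^{k-\kappa}$ is a constant multiple of $t_j^{\,q'(1-\kappa/k)-p}$.

Put $u_t^i:=(v_t^i-v_0^i)/t$, and let $t\in[t_{j+1},t_j]$. Then $u_t^j$ has Lipschitz constant at most $C/t_j$. By (2.3),
$$\sup_E|u_t^j-\varphi_o|\le Ch_j^k/t+Ct^{1/(q-1)}\le Ch_j^k/t_j.$$
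Applying (4.3) with $i=j$ and then (4.4), we obtain
$$[u_{t_{j+1}}^{j+1}-u_t^j]_p\le Ct_j^\sigma.$$
The functions $u_{t_i}^i$ converge to $\varphi_o$ on $E$, and the numbers $t_i$ decrease geometrically. Summation gives

$$[\varphi_o-u_t^j]_p\le Ct_j^\sigma\quad\text{for }t\in[t_{j+1},t_j].\tag{4.5}$$

With $j=0$ this proves the first assertion.

*Step 4: the exact penalized function.* Let $k>m+1$ and $t=1/\lambda\in[t_{j+1},t_j]$. Then
$$\psi_\lambda-u_t^j=\sum_{i\ge j}(u_t^{i+1}-u_t^i),\qquad|u_t^{i+1}-u_t^i|\le Ch_i^k/t_j.$$
By (4.3),
$$[\psi_\lambda-u_t^j]_1\le\frac{Ch_j^{k-\kappa}}{t_j}\sum_{i\ge j}2^{(i-j)((m+1)(1+\nu)-k)}\le\frac{Ch_j^{k-\kappa}}{t_j}.$$
The function $\psi_\lambda-u_t^j$ also has Lipschitz constant at most $C/t_j$. Now (4.4) and (4.5) prove the second assertion. $\square$

### 4.2. The main theorem

We return to arbitrary $n$ and identify a singleton with its element.

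**THEOREM 4.2** (regularity and gradients of the two-level value function). *Let* (A) *hold with $k>q(d+1)$, and let $p^*$ be given by (4.1).*

(i) *The function $\varphi_o$ is approximately differentiable at almost every point of type $(q,d)$.*

(ii) *Suppose that all points of $U$ are of type $(q,d)$ with a locally uniform constant. Then $\varphi_o$ is continuous and*
$$\varphi_o\in W^{1,p}_{\rm loc}(U)\quad\text{for all }1\le p<p^*.$$
*Moreover, $\varphi_o\circ\xi\in W^{1,p}_{\rm loc}$ for the same $p$ and every $C^k$ curve $\xi$ from an open interval into $U$.*

(iii) *Suppose that $k>m+1$. At almost every point $x$ of type $(q,d)$, the set $D_{2^j}(x)$ is a singleton for large $j$, and (1.6) holds.*

(iv) *Under the assumptions of both* (ii) *and* (iii), *let $B\subset U$ be compact, $1\le p<p^*$, and $0<\sigma<p^*/p-1$. Then*

$$\|D_\lambda-\nabla\varphi_o\|_{L^p(B)}=O(\lambda^{-\sigma})\quad\text{as }\lambda\to\infty.\tag{4.6}$$

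*Along every curve as in* (ii),

$$\varphi_o(\xi(b))-\varphi_o(\xi(a))=\int_a^b\lim_{j\to\infty}\langle D_{2^j}(\xi(s)),\xi'(s)\rangle\,ds.\tag{4.7}$$

*Proof.* Fix a cube $Q$ from Lemma 2.1 and a constant $c$. Let $E\subset Q$ be the Borel set of points of type $(q,d)$ with this constant. We may assume $p>1$, since the case $p=1$ follows by increasing $p$ slightly.

Proposition 4.1 applies, with the same constants, on every segment crossing $Q$ parallel to an axis. If $[u]_p<\infty$ on a subset of a segment, then $u$ extends to a $W^{1,p}$ function on the segment with $\|u'\|_p\le[u]_p$. To see this, interpolate linearly on finite sets increasing to a dense subset and pass to a weak limit.

It follows that $\varphi_o$ has approximate partial derivatives almost everywhere in $E$. By Stepanov's theorem [9, 3.1.4], a measurable function is approximately differentiable at almost every point where all its approximate partial derivatives exist. Taking $c=1,1/2,1/3,\dots$ and countably many cubes proves (i).

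Under the assumption of (ii) we may take $E=Q$. Then $\varphi_o$ is continuous by (2.3). It is absolutely continuous on all the segments above, with derivatives uniformly bounded in $L^p$. Hence $\varphi_o\in W^{1,p}(\operatorname{int}Q)$. Substituting $x=\xi(s)$ in the data produces a problem with $n=1$ that satisfies the same assumptions. This gives the statement on curves.

Let $k>m+1$. The second estimate of Proposition 4.1, Fubini's theorem, and Lemma 2.2 give
$$\|D_\lambda-\nabla\varphi_o\|_{L^p(E)}\le C\lambda^{-\sigma}.$$
These bounds are summable over $\lambda=2^j$, so convergence holds almost everywhere in $E$. This proves (iii). A finite covering of $B$ gives (4.6).

Finally, for the substituted problem, the set defined by (1.4) is $\langle D_\lambda(\xi(s)),\xi'(s)\rangle$. Applying (ii) and (iii) to that problem gives (4.7). $\square$

**COROLLARY 4.3** (infinitely differentiable data). *Let* (A) *hold with $k=\infty$.*

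(i) *At almost every $x$ satisfying (1.2) with some $q$ and $c$, both allowed to depend on $x$, the function $\varphi_o$ is approximately differentiable and (1.6) holds. If $f(x,\cdot)$ and $g(x,\cdot)$ are real analytic for every $x$, this is true at almost every $x\in U$.*

(ii) *If (1.2) holds on $U$ with a fixed $q>1$ and a locally uniform constant, then $\varphi_o\in W^{1,p}_{\rm loc}(U)$ for all $1\le p<q'$, and (4.6) holds for $0<\sigma<q'/p-1$.*

*Proof.* Apply Theorem 4.2 with $d=m$ and arbitrarily large $k$. In (i) it suffices to consider integers $q$, since growth of one order on a compact set implies growth of every higher order. For analytic data, (1.2) holds at each $x$ by the Łojasiewicz inequality [1]. $\square$

## 5. Sharpness of the assumptions

The next theorem shows that the dimension of the solution sets must enter the smoothness requirement. Its construction is modeled on Whitney's counterexample to Sard's theorem for low smoothness [18].

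**THEOREM 5.1** (sharpness). *Let $q\ge2$ and $d\ge0$ be integers. In each of the following cases there is a problem with $n=1$ and $m=d+4$ that satisfies* (A), *has all points of $U$ of type $(q,d)$ with a common constant, and has the stated property.*

(i) *The data are polynomial and $\varphi_o\notin W^{1,q'}_{\rm loc}$. Moreover, for $1\le p<q'$, estimate (4.6) fails for every $\sigma>q'/p-1$.*

(ii) *The data are $C^k$ with $k=q(d+1)-1$, and $\varphi_o$ has infinite variation on a compact interval.*

(iii) *For a given integer $k>d$ and a given $p\ge1$ with $p>q'(1-d/k)$, the data are $C^k$ and $\varphi_o\notin W^{1,p}_{\rm loc}$.*

*Proof.* Let $U=(-1,1)$. Let $A,b$ be $C^k$ functions on $U\times\mathbb R^d$ with $|A|\le1$ and $0\le b\le1$. The follower chooses $(y,z,s)\in\mathbb R^d\times\mathbb R^3\times\mathbb R$ to minimize $s$ subject to
$$y\in[0,1]^d,\qquad z\in[0,1]^3,\qquad s\le1,$$
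$$\pm\big(z_1^q-z_2^q-A(x,y)\big)\le s,\qquad z_1z_2\le s,\qquad\pm\big(z_3^q-b(x,y)\big)\le s.$$
The leader's cost is $F:=z_1+z_2+z_3$.

Write $A_\pm$ for the positive and negative parts of $A$. We have $\varphi=0$, and $S(x)$ consists of the points with
$$y\in[0,1]^d,\qquad z=(A_+^{1/q},A_-^{1/q},b^{1/q}),\qquad s=0.$$
This graph is locally Lipschitz over each set on which the signs of $A$ and $b$ are fixed, so (1.3) holds. The MFCQ holds at its points: move $y$ and $z$ toward the centers of their boxes while increasing $s$ fast enough.

To check (1.2), take a feasible point with, say, $z_2\le z_1$. Then $z_2^q\le z_1z_2\le s$, so $|z_1^q-A|\le2s$. It follows that
$$|z_1^q-A_+|\le2s,\qquad|z_2^q-A_-|\le2s,\qquad|z_3^q-b|\le s.$$
The distance to $S(x)$ is therefore at most $3(2s)^{1/q}+s\le Cs^{1/q}$. Finally,

$$\varphi_o(x)=\min_{y\in[0,1]^d}\big\{|A(x,y)|^{1/q}+b(x,y)^{1/q}\big\}.\tag{5.1}$$

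*Case* (i). Take $A=x$ and $b=0$. Then $\varphi_o(x)=|x|^{1/q}$, which is not in $W^{1,q'}$ near $0$. Near $0$ we have $|\psi_\lambda'|\le C\lambda$, whereas $|\varphi_o'|\ge2C\lambda$ on an interval of length comparable to $\lambda^{-q'}$. The $L^p$ error is thus at least a constant times $\lambda^{1-q'/p}$.

*Construction for* (ii) *and* (iii). In both cases $k>d$. Fix $\vartheta\in(0,1/2)$. Starting from $[0,1]$, repeatedly replace each interval by its two end pieces of relative length $\vartheta$. There are smooth functions $\chi_i$ with $\|\chi_i\|_{C^k}\le C\vartheta^{-ki}$ that equal $0$ on the left pieces and $1$ on the right pieces of generation $i$. Put
$$\eta_j:=\vartheta^{kj},\qquad M_j:=2^{dj},\qquad a_j(y):=\eta_j\sum_{i=1}^j\sum_{r=1}^d2^{d(j-i)+r-1}\chi_i(y_r).$$
Since $2^d\vartheta^k<1$, we have
$$\|a_j\|_{C^k}\le C\sum_{i\le j}(2^d\vartheta^k)^{j-i}\le C.$$
The function $a_j$ is constant on each of the $M_j$ products of intervals of generation $j$. Its values on these cubes are $0,\eta_j,\dots,(M_j-1)\eta_j$.

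Choose a smooth $b_j$ with $0\le b_j\le\eta_j$ that vanishes at the centers of these cubes and equals $\eta_j$ outside them. Their side is $\vartheta^j$, so we can arrange $\|b_j\|_{C^k}\le C$. If $d=0$, take $a_j=b_j=0$.

For $j\ge j_0$, choose disjoint intervals $I_j\subset(0,1/2)$ of length $j^{-2}$. Choose nonnegative cutoffs $\zeta_j$ supported in $I_j$, equal to $1$ on its middle third $I_j'$, with $\|\zeta_j\|_{C^k}\le Cj^{2k}$. Put $\varepsilon_j:=j^{-2k-2}$. Given smooth functions $\alpha_j$ with uniformly bounded $C^k$ norms on $I_j$, define
$$A:=\sum_j\varepsilon_j\zeta_j(x)\big(\alpha_j(x)-a_j(y)\big),\qquad b:=\sum_j\varepsilon_j\zeta_j(x)b_j(y).$$
Both series converge in $C^k$, and $|A|,b\le1$ if $j_0$ is large. For $x\in I_j'$ and integers $0\le i<M_j$, formula (5.1) gives

$$\varphi_o(x)=0\ \text{ if }\alpha_j(x)=i\eta_j,\qquad\varphi_o(x)\ge(\varepsilon_j\eta_j/2)^{1/q}\ \text{ if }\alpha_j(x)=(i+\tfrac12)\eta_j.\tag{5.2}$$

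*Case* (ii). Put $H_j:=(M_j\eta_j)^{1/k}$, which tends to zero exponentially, and let
$$\alpha_j(x):=M_j\eta_j\sin^2(x/H_j).$$
These functions have bounded $C^k$ norms. For large $j$, $\alpha_j$ runs through $[0,M_j\eta_j]$ at least $j^{-2}/(CH_j)$ times on $I_j'$. By (5.2), the variation of $\varphi_o$ on $I_j'$ is at least
$$C^{-1}j^{-2}H_j^{-1}M_j(\varepsilon_j\eta_j)^{1/q}=C^{-1}j^{-2}\varepsilon_j^{1/q}\big(2^{d-d/k}\vartheta^{k/q-1}\big)^j.$$
Since $k=q(d+1)-1$, the base of the last power tends to $2^{1/q-d/k}$ as $\vartheta\to1/2$. This limit exceeds $1$ because $k>qd$. For $\vartheta$ close to $1/2$, the variation is therefore infinite.

*Case* (iii). Let $\alpha_j(x):=x-\min I_j'$. For large $j$, (5.2) gives $M_j$ disjoint intervals of length $\eta_j/2$, on each of which $\varphi_o$ rises by at least $(\varepsilon_j\eta_j/2)^{1/q}$. If $\varphi_o$ were in $W^{1,p}_{\rm loc}$, Hölder's inequality would give
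$$\int_{I_j}|\varphi_o'|^p\ge C^{-1}\varepsilon_j^{p/q}\big(2^d\vartheta^{k(1-p/q')}\big)^j.$$
Since $d>k(1-p/q')$, the right-hand side is unbounded for $\vartheta$ close to $1/2$. $\square$

For integer $q$ and finite $k>q(d+1)$, the supremum of the admissible Sobolev exponents thus lies between $q'(1-(d+1)/k)$ and $q'(1-d/k)$. We do not determine it exactly.

**EXAMPLE 5.2** (the solution map need not have an integrable Lipschitz modulus). Let $r(x):=e^{-1/x^2}$ and
$$\omega(x,y):=r(x)\big(r(x)^2-(y-\sin(1/x))^2\big),$$
extended by $0$ at $x=0$. This function is $C^\infty$. The follower minimizes $s$ subject to $-2\le y\le2$, $0\le s\le1$, and $\omega(x,y)\le s$. Assumption (A) holds.

For $x\ne0$, the set $S(x)$ is the segment $[-2,2]\times\{0\}$ with a gap of radius $r(x)$ around $y=\sin(1/x)$. At a point of the gap at distance $\delta$ from its ends, $\omega=r\delta(2r-\delta)\ge\delta^3$. So (1.2) holds with $q=3$ and $c=1/8$.

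By Corollary 4.3, $\varphi_o\in W^{1,p}_{\rm loc}$ for $p<3/2$ and every $C^\infty$ function $F$. Yet the ends of the gap move with speed $x^{-2}|\cos(1/x)|+O(1)$, so the Lipschitz modulus of $S$ is not integrable near $0$.

**REMARK 5.3.** Growth of finite order cannot be dropped, even for unique lower-level solutions. Following the idea of [2], let $f\ge0$ be a $C^\infty$ function vanishing exactly on the graph of a continuous function $u:\mathbb R\to[0,1]$. With $K(x)=[-1,2]$ and $F=y$ we get $\varphi_o=u$, and $u$ may be nowhere approximately differentiable.

## 6. Applications to subgradients and optimality conditions

Assume the hypotheses of Theorem 4.2(iv), and write $D(x):=\lim_jD_{2^j}(x)$. Let $\Omega\subset U$ be any set of full measure consisting of Lebesgue points of $\nabla\varphi_o$ at which (1.6) holds. As in [6], $\partial$ and $N_X$ denote the limiting subdifferential and normal cone.

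After convexification over a neighborhood, the multiplier expression (1.4) describes the subgradients of $\varphi_o$ exactly.

**THEOREM 6.1** (subgradients and necessary optimality). *Under the hypotheses of Theorem 4.2*(iv), *every open set $O\subset U$ satisfies*

$$\overline{\operatorname{co}}\,\bigcup_{x\in O}\partial\varphi_o(x)=\overline{\operatorname{co}}\,\{D(x)\mid x\in O\cap\Omega\}.\tag{6.1}$$

*If $O$ contains a local solution $\bar x$ of $(\mathrm P_o)$, then*

$$0\in\operatorname{cl}\Big(\operatorname{co}\{D(x)\mid x\in O\cap\Omega\}+\bigcup_{x\in O\cap X}N_X(x)\Big).\tag{6.2}$$

*Proof.* Fix $e\ne0$ and $a\in\mathbb R$. By the subgradient criterion for monotonicity [5], all subgradients $v$ of $\varphi_o$ on $O$ satisfy $\langle v,e\rangle\le a$ if and only if $s\mapsto\varphi_o(x+se)-as$ is nonincreasing along every segment of direction $e$ in $O$.

Since $\varphi_o$ is a continuous Sobolev function with weak gradient $D$, this is equivalent to $\langle D,e\rangle\le a$ almost everywhere in $O$. By the Lebesgue point property, it is also equivalent to the same inequality on $O\cap\Omega$. The two sides of (6.1) therefore lie in the same closed half-spaces, and so they are equal.

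To prove (6.2), let $\phi_\varepsilon$ be standard mollifications of $\varphi_o$. They converge locally uniformly to $\varphi_o$. Near $\bar x$ their gradients are averages of $D$, so they belong to the right-hand side of (6.1).

Let $x_\varepsilon$ minimize $\phi_\varepsilon(x)+\|x-\bar x\|^2$ over the intersection of $X$ with a small closed ball around $\bar x$. Then $x_\varepsilon\to\bar x$, and for small $\varepsilon$ Fermat's rule gives
$$-2(x_\varepsilon-\bar x)\in\nabla\phi_\varepsilon(x_\varepsilon)+N_X(x_\varepsilon).$$
Letting $\varepsilon\to0$ proves (6.2). $\square$
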